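\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{c_{\rm P}}
\newcommand{\cA}{c_{\rm A}}
\newcommand{\cE}{c_{\rm E}}
\newcommand{\MF}{{\rm MF}}
\newcommand{\FB}{{\rm FB}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks[4]

\title{A Sharp Threshold for the Mean Field Approximation of a Closed-Loop Stackelberg Game with Capped Carbon Emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field models of carbon regulation treat each region as too small to affect future policy. We determine when this is justified in the Stackelberg game of Bo, Liu, Wang and Zhang, where $n$ heterogeneous regions feed one emission stock that has volatility $\sigma$ and is reflected at a cap. We take bounded prices and bounded nonnegative outputs. Strategies may depend on the observed history and on public randomization, and the regions play an exact Nash equilibrium selected by the regulator. Under a condition that keeps mean field production positive, her gain over the mean field value vanishes as $n\to\infty$ if and only if $n\sigma\to\infty$. She approaches her first best if and only if $n\sigma\to0$. When $n\sigma$ has a finite positive limit, and either the regions are identical or the cap always binds, her value converges to that of a principal--agent problem. Finally, if she may also abate below the cap, then under an explicit parameter condition the mean field value is the wrong limit even for fixed $\sigma$, and we compute the right one.
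\end{abstract}

\section{Introduction}

A regulator who enforces a carbon budget often sees only a noisy measurement of aggregate emissions. When there are many regions, it is natural to assume that none of them expects its own output to change future policy. This assumption turns a hierarchical game into a single control problem. Whether it costs the regulator anything depends on what she could achieve without it.

Differential games of transboundary pollution go back to \cite{PZ,DL}. Bo, Liu, Wang and Zhang \cite{BLWZ} recently proposed a version with a leader and a hard cap. The regulator adjusts product prices, $n$ regions choose outputs, and abatement reflects the emission stock at the cap. These authors regard the exact Stackelberg--Nash problem as intractable and work with the approximate equilibria of \cite{MB}: price-taking output is an $\epsilon$-Nash equilibrium, and the leader optimizes against it. This leaves open how the resulting value compares with what she can obtain from regions that optimize exactly.

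We make this comparison. We keep the dynamics and objectives of \cite{BLWZ}, bound the price adjustments, and restrict outputs to an interval $[0,\bar q]$. The controls in \cite{BLWZ} are open-loop, whereas ours may react to the observed history and to public randomization. The regions play an exact Nash equilibrium, which the leader selects. Let $V_n$ be her optimal cost, $V_n^{\MF}$ her optimal cost against price takers, and $V^{\FB}$ her first-best cost, obtained if she could dictate outputs. Let $\sigma\in(0,1]$ be the volatility of the stock and put $\lambda=n\sigma$. We prove the following.
\begin{itemize}
\item \emph{The threshold} (Theorem \ref{thm:main}). For arbitrary heterogeneous regions, $V_n\geq V_n^{\MF}-C/\lambda$. Under a positivity condition $({\bf A_1})$, the gain $V_n^{\MF}-V_n$ stays bounded away from zero as $n\to\infty$ whenever $\lambda$ stays bounded, however large the bound. For small $\lambda$, the gap $V_n-V^{\FB}$ has order $\lambda$, up to a factor $\sqrt{\log(1/\lambda)}$.
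\item \emph{The critical limit} (Theorems \ref{thm:identical} and \ref{thm:binding}). If $n\sigma\to\lambda_0\in(0,\infty)$, then $V_n$ converges, with a rate, to the value of a principal--agent problem. The noise disappears from the stock equation but survives in the incentives. We prove this for identical regions under any cap, and for heterogeneous regions with converging type distribution under a cap that always binds. In the second case, under $({\bf A_1})$, the gain is asymptotic to an explicit multiple of $\lambda_0^{-2}$ as $\lambda_0\to\infty$.
\item \emph{Failure at fixed noise} (Theorem \ref{thm:free}). Suppose that the leader may also abate below the cap. Under an explicit condition $({\bf A_3})$, for every fixed $\sigma$ her cost converges to the cost of removing the initial stock. This is strictly less than the mean field value of the same model.
\end{itemize}

The closest earlier result is due to Levine and Pesendorfer \cite{LP}. In a simple game between one large player and many small ones, they showed that the finite and continuum games can differ drastically, and that aggregate noise removes the difference if it does not vanish too quickly. The idea of comparing the noise with $1/n$ is theirs, and our bound $C/\lambda$ is a dynamic, quantitative counterpart of their result. Related negligibility and folk theorems appear in \cite{Green,FLP,SW}. In continuous time, mean field limits of leader--follower problems at a fixed noise level are studied in \cite{EMP,Djete,BHWY,ABE}. Nutz and Zhang \cite{NZ} exhibit a contest whose mean field design performs poorly with finitely many players, because of a lack of smoothness. We are not aware of earlier results on the necessity of $n\sigma\to\infty$ in a Stackelberg differential game, on the critical limit, or on the failure at fixed noise found here.

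The main difficulty is to construct exact equilibria for heterogeneous regions when $\lambda$ is not large. The usual approach fixes the leader's policy and solves a coupled system of $n$ backward stochastic differential equations (BSDEs). Its driver is not Lipschitz. Systems arising in this way can be ill-posed \cite{FR}, and their solvability is sometimes made part of admissibility \cite{EP}. We instead let the price depend on a signal that records measured emissions net of their \emph{equilibrium} forecast. We add public noise so that the variance of this signal does not depend on the stock. The system then splits into $n$ scalar Lipschitz equations, for every $n$ and $\sigma$. The price rules that we feed into this construction adapt two classical devices: the collective penalties of \cite{Holmstrom,Segerson} and the penalties on rare events of \cite{Mirrlees}.

Section \ref{sec:model} formulates the game, and Section \ref{sec:followers} constructs the followers' equilibria. Section \ref{sec:leader} establishes the threshold. Section \ref{sec:critical} treats the critical regime, and Section \ref{sec:free} treats abatement below the cap. Estimates on the state process are proved in the Appendix.

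\medskip
\noindent{\bf Notations.} $\|\cdot\|_r$: the norm of $L^r(\Pb)$ for random variables and of $L^r(dt\otimes\Pb)$ for processes; $\nu(f):=\int f\,d\nu$; $d_1$: the $1$-Wasserstein distance. Time integrals without limits are over $[0,T]$. Constants $C$ are positive, may change from line to line, and depend only on the fixed data of Section \ref{sec:model} and on their subscripts. They never depend on $n$, $\sigma$, the individual types or the strategies.

\section{Problem Formulation}\label{sec:model}

A \emph{basis} is a filtered probability space that satisfies the usual conditions, carries a scalar Brownian motion $W$, and has only continuous martingales. Brownian filtrations of any dimension are examples. All controls are progressively measurable.

\subsection{State Process with Reflection}

Fix $T,\mu,\delta>0$, a positive cap $Z\in C^1([0,T])$ with maximum $\bar Z$, and $x_0\in(0,Z_0]$. For $\sigma\in[0,1]$ and a bounded average output $Q\geq0$, the stock $X=X^{\sigma,Q}$ solves
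\begin{equation}\label{eq:X}
dX_t=(\mu Q_t-\delta X_t)dt+\sigma X_tdW_t-dA_t,\qquad X_0=x_0,\qquad X_t\leq Z_t.
\end{equation}
The abatement $A$ is continuous and nondecreasing, starts at $0$, and increases only on $\{X=Z\}$. Put $K_{s,t}:=\exp(-(\delta+\sigma^2/2)(t-s)+\sigma(W_t-W_s))$. As in \cite{BLWZ}, dividing by $K_{0,t}$ reduces \eqref{eq:X} to a Skorokhod problem, whose solution gives
\begin{equation}\label{eq:explicit}
X_t=\Big(x_0K_{0,t}+\mu\int_0^tK_{r,t}Q_rdr\Big)\wedge\min_{s\leq t}\Big(Z_sK_{s,t}+\mu\int_s^tK_{r,t}Q_rdr\Big).
\end{equation}

\subsection{The Objectives of the Regions and the Regulator}

Region $i$ has type $\theta_i=(a_i,c_i)\in\mathcal O:=[\underline a,\bar a]\times[\underline c,\bar c]\subset(0,\infty)^2$, and $\nu^{(n)}$ is the empirical law of the types. The region sells at price $a_i+p_t$. In the notation of \cite{BLWZ}, the adjustment is $p_t=u_tX_t$. We require
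\[
p_t\in I:=[-\bar a,\bar p],\qquad q^i_t\in[0,\bar q],\qquad\text{where }\bar p\geq0\text{ and }\bar q>(\bar a+\bar p)/(2\underline c).
\]
For $\theta=(a,c)$ and $y\in\R$, the profit rate and its maximizer over $[0,\bar q]$ are
\[
\pi_\theta(y,q):=(a+y)q-cq^2,\qquad \hat q_\theta(y):=\frac{(a+y)^+}{2c}\wedge\bar q.
\]
Price takers produce on average $\hat Q_n(p):=\frac1n\sum_i\hat q_{\theta_i}(p)$ and never reach capacity. Given $\cP,\cA,\cE>0$, the regulator's cost is
\[
J^\sigma(p,Q):=\E\int\cP\frac{p_t^2}{X_t^2}dt+G^\sigma(Q),\qquad G^\sigma(Q):=\E[\cA A_T+\cE X_T].
\]
Set $k_-:=\mu e^{-\delta T}(\cA\wedge\cE)$ and $k_+:=\mu(\cA\vee\cE)$.

\begin{lemma}\label{lem:state}
Let $\sigma\in[0,1]$, let $p,p'$ take values in $I$, and let $Q,Q'$ take values in $[0,\bar q]$.
\begin{itemize}
\item[\rm(i)] $X_t\geq C^{-1}\exp(-2\sigma\sup_{s\leq t}|W_s|)$, and $\|\sup_t|X_t^{\sigma,Q}-X_t^{0,Q}|\|_r\leq C_r\sigma$ for $1\leq r<\infty$.
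\item[\rm(ii)] $|J^\sigma(p,Q)-J^0(p,Q)|\leq C\sigma$, and $|J^\sigma(p,Q)-J^\sigma(p',Q')|\leq C(\|p-p'\|_{3/2}+\|Q-Q'\|_{3/2})$.
\item[\rm(iii)] If $Q\geq Q'$, then $k_-\|Q-Q'\|_1\leq G^\sigma(Q)-G^\sigma(Q')\leq k_+\|Q-Q'\|_1$.
\item[\rm(iv)] Let $\sigma>0$ and $X=X^{\sigma,Q}$. For any bounded $\tilde Q\geq0$, the stochastic exponential of $\int_0^\cdot\mu(\tilde Q-Q)(\sigma X)^{-1}dW$ is the density process of a probability $\Pb^{\tilde Q}\sim\Pb$. Under it, $(X,A)$ solves \eqref{eq:X} with output $\tilde Q$.
\end{itemize}
\end{lemma}

\subsection{Stackelberg Game Problem}

Let $\sigma\in(0,1]$ and $\lambda:=n\sigma$. We use the standard weak formulation of closed-loop play; see \cite{HHHP,LZZ}. The filtration is the public history, which may include public randomization. When one region deviates, the other strategies remain the same functions of the history, and the law of the history changes.

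\begin{definition}[Exact Nash Equilibrium]\label{def:NE}
An equilibrium consists of a basis and controls $(p,q^1,\dots,q^n)$, with $Q=\frac1n\sum_iq^i$, such that for every $i$ and every $[0,\bar q]$-valued control $q'$,
\[
\E'\int\pi_{\theta_i}(p_t,q'_t)dt\leq\E\int\pi_{\theta_i}(p_t,q^i_t)dt.
\]
Here $\E'$ is the expectation under $\Pb':=\Pb^{Q+(q'-q^i)/n}$.
\end{definition}

The exact Stackelberg value, the mean field value and the first best are
\[
V_n(\sigma):=\inf_{\text{equilibria}}J^\sigma(p,Q),\qquad V_n^{\MF}(\sigma):=\inf_{\text{bases},\,p}J^\sigma(p,\hat Q_n(p)),\qquad V^{\FB}(\sigma):=J^\sigma(0,0).
\]
Apart from the bounds on the controls, $V_n^{\MF}$ is the leader's problem of \cite{BLWZ}. By Lemma \ref{lem:state}(iii), $V^{\FB}$ is the minimum of $J^\sigma$ over all $(p,Q)$. These two values also make sense for $\sigma=0$. The stock is then computed path by path without $W$, so deterministic prices suffice in $V_n^{\MF}(0)$. Lemma \ref{lem:state}(ii) gives
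\begin{equation}\label{eq:MF0}
|V_n^{\MF}(\sigma)-V_n^{\MF}(0)|\leq C\sigma.
\end{equation}
The following assumption is used only where stated.
\begin{itemize}
\item[$({\bf A_1})$] $p_*:=k_+\bar Z^2/(4\underline c\,\cP)<\underline a$.
\end{itemize}
It ensures that, against price takers, it never pays to cut a region's price to zero (see Step 1 in Section \ref{subsec:gain}).

\section{Exact Nash Equilibria for Followers}\label{sec:followers}

\subsection{Characterization by Shadow Prices}

Given controls $(p,q^1,\dots,q^n)$, let $Y^i_t:=\E[\int_t^T\pi_{\theta_i}(p_s,q^i_s)ds\,|\,\F_t]$. The Kunita--Watanabe decomposition gives
\begin{equation}\label{eq:Yi}
dY_t^i=-\pi_{\theta_i}(p_t,q^i_t)dt+\zeta_t^idW_t+dN_t^i,\qquad \langle N^i,W\rangle=0.
\end{equation}
Profits are bounded, so $\|\zeta^i\|_2\leq C$. The \emph{shadow price} of region $i$ is
\begin{equation}\label{eq:shadow}
\xi^i_t:=\frac{\mu\zeta^i_t}{\lambda X_t}.
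\end{equation}
The next characterization is standard for bounded coefficients (e.g.\ \cite[Lemma 2.2]{LZZ}). We include a proof because $1/X$ is unbounded.

\begin{lemma}\label{lem:Nash}
The controls form an equilibrium if and only if $q^i=\hat q_{\theta_i}(p+\xi^i)$, $dt\otimes\Pb$-a.e., for every $i$. In that case $Y^i\geq0$.
\end{lemma}
\begin{proof}
For a deviation $q'$, put $S_t:=Y_t^i+\int_0^t\pi_{\theta_i}(p_s,q'_s)ds$ and $H:=\pi_{\theta_i}(p+\xi^i,q')-\pi_{\theta_i}(p+\xi^i,q^i)$. By Girsanov's theorem, $S-\int_0^\cdot H\,ds$ is a $\Pb'$-local martingale. The process $S$ is bounded, and the gain from deviating is $\E'[S_T-S_0]$. If $H$ has constant sign, localization and monotone convergence show that this gain equals $\E'\int H\,dt$.

If $q^i=\hat q_{\theta_i}(p+\xi^i)$, then $H\leq0$ for every $q'$, so no deviation is profitable. Moreover, $q'=0$ makes $Y^i$ a $\Pb'$-supermartingale with terminal value $0$, whence $Y^i\geq0$. Conversely, $q'=\hat q_{\theta_i}(p+\xi^i)$ gives $H\geq0$. In equilibrium this forces $H=0$ a.e., and strict concavity gives $q^i=q'$.
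\end{proof}

\subsection{Decoupling the Followers}

The function $g_\theta(p,\xi):=\pi_\theta(p,\hat q_\theta(p+\xi))$ is bounded and Lipschitz on $\mathcal O\times I\times\R$. It vanishes if $a+p+\xi\leq0$, and
\begin{equation}\label{eq:g}
g_\theta(p,\xi)=\frac{(a+p)^2-\xi^2}{4c}\qquad\text{if }0\leq a+p+\xi\leq2c\bar q.
\end{equation}
Take a basis whose Brownian motion we call $B$, a price $p$ on it, and a continuous function $\ell:[0,T]\to(0,\infty)$. For each type, consider the scalar BSDE
\begin{equation}\label{eq:BSDE}
dY^\theta_t=-g_\theta(p_t,\ell_t\zeta^\theta_t)dt+\zeta^\theta_tdB_t+dN^\theta_t,\quad Y^\theta_T=0,\quad\langle N^\theta,B\rangle=0,\qquad q^\theta:=\hat q_\theta(p+\ell\zeta^\theta).
\end{equation}
We use the following standard facts \cite{EPQ}. A BSDE with a square-integrable terminal value and a bounded driver $f(t,\omega,z)$ that is $L$-Lipschitz in $z$ has a unique square-integrable solution. If $\zeta'$ is the integrand of a square-integrable solution with the same terminal value and any driver process $f'$, then
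\begin{equation}\label{eq:stability}
\|\zeta-\zeta'\|_2\leq C_L\|f(\cdot,\zeta')-f'\|_2.
\end{equation}
In a Brownian filtration, $Y$ is nondecreasing in the driver and in the terminal value (the comparison theorem).

\begin{proposition}\label{prop:decouple}
Suppose that $\ell_t<\mu/(\lambda Z_t)$ on $[0,T]$. Then $(p,q^{\theta_1},\dots,q^{\theta_n})$ is an equilibrium on an extension of the probability space, for a suitable Brownian motion $W$.
\end{proposition}
\begin{proof}
Take the product with a Wiener space carrying a Brownian motion $B'$. The old martingales remain martingales and are orthogonal to $B'$. All martingales are still continuous, since products of terminal variables of the two factors are total in $L^2$. Let $Q:=\frac1n\sum_iq^{\theta_i}$ and $\rho(t,x):=\lambda\ell_t(x^+\wedge Z_t)/\mu$, so that $\sup\rho<1$. The equation
\[
dX_t=(\mu Q_t-\delta X_t)dt+\sigma X_t\Big(\rho_tdB_t+\sqrt{1-\rho_t^2}\,dB'_t\Big)-dA_t,\qquad\rho_t:=\rho(t,X_t),
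\]
reflected at $Z$, has Lipschitz coefficients and hence a unique strong solution starting from $x_0$. By L\'evy's theorem, $W:=\int_0^\cdot(\rho\,dB+\sqrt{1-\rho^2}\,dB')$ is a Brownian motion. Thus $X$ solves \eqref{eq:X} and is positive.

By \eqref{eq:BSDE}, the continuation profit of region $i$ is $Y^{\theta_i}$, and $d\langle Y^{\theta_i},W\rangle=\rho\zeta^{\theta_i}dt$. Its shadow price is therefore $\mu\rho\zeta^{\theta_i}/(\lambda X)=\ell\zeta^{\theta_i}$, and Lemma \ref{lem:Nash} applies.
\end{proof}

\subsection{Monotone Price Rules}

\begin{lemma}\label{lem:monotone}
Let $\ell$ be constant and let $B$ generate the filtration. Let $p_t=\phi(t,B_t)$, where $\phi:[0,T]\times\R\to I$ is Borel and nonincreasing in its second variable, with $|\phi(t,y)-\phi(t,0)|\leq b$. Then $\zeta^\theta_t=w(t,B_t)$ for a Borel function $w$ with $-C_\ell b\leq w\leq0$.
\end{lemma}
\begin{proof}
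Put $g^-(p,\xi):=g_\theta(p,\xi\wedge0)$. By \eqref{eq:g}, it is nondecreasing in $p\in I$. For bounded Borel $w$, let $f_w:=g^-(\phi,\ell w)$ and
\[
(\mathcal Tw)(t,y):=\int_t^T\E\Big[\frac{B_{s-t}}{s-t}f_w(s,y+B_{s-t})\Big]ds.
\]
Since $\E|B_r|/r\leq r^{-1/2}$, the map $\mathcal T$ is a contraction for the norm $\sup e^{\beta t}|w(t,y)|$ when $\beta=\beta(\ell)$ is large. Subtracting $g^-(\phi(s,0),0)$ inside the expectation shows that $|\mathcal T0|\leq Cb$. The fixed point therefore satisfies $|w|\leq C_\ell b$.

Let $v(t,y):=\int_t^T\E f_w(s,y+B_{s-t})ds$, so that $\partial_yv=w$. Represent each $f_w(s,B_s)$ as a stochastic integral and apply the stochastic Fubini theorem. This shows that $(v,w)(t,B_t)$ solves \eqref{eq:BSDE} with $g^-$ in place of $g_\theta$. The same holds when $B$ starts from any point $(t,y)$. By the comparison theorem, $v(t,\cdot)$ is nonincreasing. Hence $w\leq0$, and the pair solves \eqref{eq:BSDE} itself.
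\end{proof}

These rules use only observable data. In the proof of Proposition \ref{prop:decouple}, the process $W':=\int_0^\cdot(\sqrt{1-\rho^2}\,dB-\rho\,dB')$ is a Brownian motion independent of $W$, and it remains a Brownian motion under every deviation. It is the public randomization, and
\[
dB_t=\frac{n\ell}{\mu}\big(dX_t+\delta X_tdt+dA_t-\mu Q(t,B_t)dt\big)+\sqrt{1-\rho_t^2}\,dW'_t.
\]
Under the measure $\Pb^0$ of Lemma \ref{lem:state}(iv), this is an equation for $B$ with bounded Borel drift and unit diffusion. Such equations have unique strong solutions \cite{Zvonkin}, so $B$ is a nonanticipative functional of $(X,A,W')$.

\section{The Leader's Value and the Threshold}\label{sec:leader}

\begin{theorem}\label{thm:main}
For all $n\geq1$, $\sigma\in(0,1]$ and $\theta_1,\dots,\theta_n\in\mathcal O$, the following hold with $\lambda=n\sigma$.
\begin{itemize}
\item[\rm(i)] $V_n^{\MF}(\sigma)-C/\lambda\leq V_n(\sigma)\leq V_n^{\MF}(\sigma)+C\sigma$.
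\item[\rm(ii)] Assume $({\bf A_1})$. For each $\Lambda>0$ there is $\kappa_\Lambda>0$, depending only on $\Lambda$ and the data, such that
\[
V_n(\sigma)\leq V_n^{\MF}(\sigma)-\kappa_\Lambda+C\sigma\qquad\text{whenever }\lambda\leq\Lambda.
\]
\item[\rm(iii)] $C^{-1}(\lambda\wedge1)\leq V_n(\sigma)-V^{\FB}(\sigma)\leq C\lambda\sqrt{\log(e+1/\lambda)}$.
\end{itemize}
\end{theorem}

Since $\lambda\leq\Lambda$ implies $\sigma\leq\Lambda/n$, we obtain the following criterion.

\begin{corollary}
Let $(\sigma_n)$ be any sequence in $(0,1]$. Then $V_n(\sigma_n)-V^{\FB}(\sigma_n)\to0$ if and only if $n\sigma_n\to0$. Under $({\bf A_1})$,
\[
\big(V_n^{\MF}(\sigma_n)-V_n(\sigma_n)\big)^+\to0\quad\text{if and only if}\quad n\sigma_n\to\infty.
\]
If $\sigma_n\to0$, the positive part may be replaced by the absolute value.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:main}(i)}

In any equilibrium, Lemma \ref{lem:Nash} gives $|Q-\hat Q_n(p)|\leq C(\lambda X)^{-1}\frac1n\sum_i|\zeta^i|$. We have $\|\zeta^i\|_2\leq C$ and, by Lemma \ref{lem:state}(i), $\|1/X\|_6\leq C$. H\"older's inequality yields $\|Q-\hat Q_n(p)\|_{3/2}\leq C/\lambda$. By Lemma \ref{lem:state}(ii),
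\[
J^\sigma(p,Q)\geq J^\sigma(p,\hat Q_n(p))-C/\lambda\geq V_n^{\MF}(\sigma)-C/\lambda.
\]
For the upper bound, a deterministic $p$ with $q^i=\hat q_{\theta_i}(p)$ has $\zeta^i=0$ and is therefore an equilibrium. Hence $V_n(\sigma)\leq V_n^{\MF}(0)+C\sigma$, and \eqref{eq:MF0} applies. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{subsec:gain}

We cut the price slightly when the signal exceeds a high level $R$. The cost is proportional to the probability of this event, while the incentive is proportional to $R$ times that probability.

Fix $\ell:=\mu/(2\Lambda\bar Z)$, so that Proposition \ref{prop:decouple} applies whenever $\lambda\leq\Lambda$. By Lemma \ref{lem:state}(ii) and \eqref{eq:MF0}, it suffices to prove the following. For every deterministic price $p^\circ$, with $Q^\circ:=\hat Q_n(p^\circ)$, there is a price $p$ such that $Q:=\frac1n\sum_iq^{\theta_i}$, defined by \eqref{eq:BSDE}, satisfies
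\begin{equation}\label{eq:goal}
J^0(p,Q)\leq J^0(p^\circ,Q^\circ)-\kappa_\Lambda.
\end{equation}

\emph{Step 1: we may assume $p^\circ\geq-p_*$.} Raise $p^\circ$ by $d:=(-p_*-p^\circ)^+$. By \eqref{eq:explicit} the stock does not decrease, so the price cost falls by at least $2\cP p_*\bar Z^{-2}\int d_t\,dt$. By Lemma \ref{lem:state}(iii), $G^0$ rises by at most $k_+(2\underline c)^{-1}\int d_t\,dt$. These two amounts are equal.

\emph{Step 2: the fall in output.} Put $\alpha:=(\underline a-p_*)/4>0$. For $h\in(0,T]$, $R>0$ and $b\in(0,\alpha]$, to be chosen, let
\[
t_0:=T-h,\qquad\tilde B_t:=B_t-B_{t_0},\qquad p_t:=p^\circ_t-b\one_{\{t>t_0,\ \tilde B_t>R\}},\qquad\varrho:=\int_0^h\Pb(B_t>R)dt>0.
\]
Apply Lemma \ref{lem:monotone} on $[t_0,T]$. It gives $-C_\ell b\leq\zeta^\theta\leq0$ there. Since $Y^\theta_{t_0}$ is deterministic, $\zeta^\theta=0$ before $t_0$. We require $\ell C_\ell b\leq\alpha$. Then $q^\theta=(a+p+\ell\zeta^\theta)/(2c)$ and \eqref{eq:g} holds.

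Multiply the identity $\int_{t_0}^Tg_\theta\,dt=Y^\theta_{t_0}+\int_{t_0}^T\zeta^\theta dB$ by $\tilde B_T$ and take expectations. This gives
\[
\E\int\zeta^\theta_tdt=\frac1{4c}\int_{t_0}^T\E\Big[\tilde B_t\big((a+p_t)^2-(\ell\zeta_t^\theta)^2\big)\Big]dt\leq-\frac{\alpha}{\bar c}\,bR\varrho+C_\ell b^2.
\]
Here we used $(a+p^\circ)^2-(a+p^\circ-b)^2\geq4\alpha b$ and $\E[\tilde B_t\one_{\{\tilde B_t>R\}}]\geq R\,\Pb(\tilde B_t>R)$. It follows that $Q\leq Q^\circ$ and
\begin{equation}\label{eq:D}
D:=\|Q^\circ-Q\|_1\geq\frac{\ell\alpha}{2\bar c^2}\,bR\varrho-C_\ell b^2.
\end{equation}

\emph{Step 3: the cost.} The two noiseless stocks are bounded below by $C^{-1}$ and agree before $t_0$. By \eqref{eq:explicit}, they differ by at most $\mu\int(Q^\circ-Q)dt$ afterwards. Hence the price cost rises by at most $C_1(b\varrho+hD)$, where $C_1$ depends only on the data. Meanwhile $G^0$ falls by at least $k_-D$. Choose $h:=T\wedge(k_-/(2C_1))$. By \eqref{eq:D},
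\[
J^0(p,Q)-J^0(p^\circ,Q^\circ)\leq b\varrho\Big(C_1-\frac{k_-\ell\alpha}{4\bar c^2}R\Big)+C_\ell b^2.
\]
Choose $R$ so that the bracket equals $-C_1$, and then choose $b$ so small that the right side is negative. None of these choices depends on $p^\circ$, $n$ or the types. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:main}(iii)}

\emph{Upper bound.} For constants $\ell,R>0$, consider the rule
\begin{equation}\label{eq:trigger}
p_t:=-\bar a\one_{\{B_t>R\}}.
\end{equation}
The martingale $\bar Y_t:=(2\bar a/\ell)\E[(R-B_T)^+|B_t]$ has integrand $\bar\zeta_t=-(2\bar a/\ell)\Pb(B_T<R|B_t)\leq0$. On $\{B_t\leq R\}$ we have $\ell\bar\zeta_t\leq-\bar a$. Thus $a+p+\ell\bar\zeta\leq0$ everywhere, and $g_\theta(p,\ell\bar\zeta)=0$. So $(\bar Y,\bar\zeta)$ solves the equation in \eqref{eq:BSDE} with a nonnegative terminal value, and comparison gives $Y_0^\theta\leq\bar Y_0$.

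By Lemma \ref{lem:monotone}, $\zeta^\theta\leq0$. Hence $q^\theta=0$ when $B>R$, and $q^\theta\leq a/(2c)$ otherwise. In both cases $\pi_\theta(p,q^\theta)\geq\underline a\,q^\theta/2$. Therefore
\begin{equation}\label{eq:small}
\E\int q_t^\theta dt\leq\frac{2\bar Y_0}{\underline a}\leq\frac{4\bar a}{\underline a\,\ell}\big(R+\sqrt T\big).
\end{equation}
Take $\ell:=\mu/(2\lambda\bar Z)$ in Proposition \ref{prop:decouple}. Lemma \ref{lem:state}(i),(iii) and the Cauchy--Schwarz inequality give
\[
V_n(\sigma)-V^{\FB}(\sigma)\leq k_+\|Q\|_1+\cP\bar a^2\int\E\big[X_t^{-2}\one_{\{B_t>R\}}\big]dt\leq C\lambda(R+1)+Ce^{-R^2/(4T)}.
\]
Now choose $R^2:=4T\log(e+1/\lambda)$.

\emph{Lower bound.} Take an equilibrium and put $\varepsilon:=J^\sigma(p,Q)-V^{\FB}(\sigma)$. By Lemma \ref{lem:state}(iii), $\|p\|_2^2+\|Q\|_1\leq C\varepsilon$. Choose $i$ with $\|q^i\|_1\leq C\varepsilon$, and let $M$ be the martingale part of $Y^i$, with $M_0=0$. Since $|\pi_{\theta_i}(p,q)|\leq Cq$, we have $\|M_T\|_1\leq C\varepsilon$. The Burkholder--Davis--Gundy (BDG) inequality and Doob's weak $L^1$ inequality give
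\begin{equation}\label{eq:weak}
\E\Big[\Big(\int|\zeta^i_t|^2dt\Big)^{1/4}\Big]\leq C\,\E\Big[\sup_t|M_t|^{1/2}\Big]\leq C\varepsilon^{1/2}.
\end{equation}
On the other hand, $\hat q_{\theta_i}(0)\geq\underline a/(2\bar c)$, so Lemma \ref{lem:Nash} gives, almost surely,
\[
\frac{\underline aT}{2\bar c}\leq\int q^i_tdt+C\int|p_t|dt+\frac C\lambda\,\sup_t\frac1{X_t}\,\Big(\int|\zeta^i_t|^2dt\Big)^{1/2}.
\]
Take fourth roots and expectations, and use Cauchy--Schwarz and \eqref{eq:weak} on the last term. We obtain $1\leq C(\varepsilon^{1/4}+\varepsilon^{1/8}+(\varepsilon/\lambda)^{1/4})$. Hence $\varepsilon\geq C^{-1}(\lambda\wedge1)$. \qed

\section{The Critical Regime}\label{sec:critical}

Suppose that $n\sigma\to\lambda_0\in(0,\infty)$. Under $({\bf A_1})$, Theorem \ref{thm:main} keeps $V_n$ away from both $V^{\FB}$ and $V_n^{\MF}$. We now identify its limit in two cases. We do not prove convergence when the regions are heterogeneous and the cap is arbitrary.

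\subsection{Identical Regions}

Let $\mathcal O=\{(a,c)\}$, so that $I=[-a,\bar p]$. Drop $\theta$ from the notation and put $\bar\pi:=(a+\bar p)^2/(4c)$. Following \cite{Sannikov,HHHP}, we use the promised profit as a state variable. For $\sigma\in[0,1]$ and $\lambda>0$, now treated as independent parameters, let $\mathcal V(\sigma,\lambda)$ be the infimum of $J^\sigma(p,Q)$ over all bases and all $(p,\xi,Y)$ such that
\begin{equation}\label{eq:PA}
Q=\hat q(p+\xi),\qquad dY_t=-g(p_t,\xi_t)dt+\frac\lambda\mu X^{\sigma,Q}_t\xi_tdW_t+dN_t,\qquad0\leq Y_t\leq(T-t)\bar\pi.
\end{equation}
Here $\int\xi_t^2dt<\infty$ a.s., and $N$ is any local martingale orthogonal to $W$. For $\sigma=0$, this is a principal--agent problem in which $W$ no longer enters the stock equation but still drives the promised profit.

\begin{theorem}\label{thm:identical}
For identical regions, $V_n(\sigma)=\mathcal V(\sigma,n\sigma)$ for all $n\geq1$ and $\sigma\in(0,1]$. If $n\sigma,\lambda_0\in[1/\Lambda,\Lambda]$, then
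\[
|V_n(\sigma)-\mathcal V(0,\lambda_0)|\leq C_\Lambda\big(\sigma+|n\sigma-\lambda_0|\big)^{1/2}.
\]
\end{theorem}

The estimate comes from the following auxiliary result.

\begin{lemma}\label{lem:transfer}
Let $\sigma_1,\sigma_2\in[0,1]$, $\lambda_1,\lambda_2\in[1/\Lambda,\Lambda]$ and $\varepsilon:=\sigma_1+\sigma_2+|\lambda_1-\lambda_2|$. Then $\mathcal V(\sigma_2,\lambda_2)\leq\mathcal V(\sigma_1,\lambda_1)+C_\Lambda\sqrt\varepsilon$.
\end{lemma}
\begin{proof}
Constants may depend on $\Lambda$. Let $(p,\xi,Y)$ satisfy \eqref{eq:PA} for $(\sigma_1,\lambda_1)$. Write $P:=a+p\geq0$, $X^k:=X^{\sigma_k,Q}$ and $\zeta:=\lambda_1X^1\xi/\mu$. Since $Y$ and $g$ are bounded, $\|\zeta\|_2\leq C$. Put
\[
D_t:=\int_0^t\Big(\frac{\lambda_2X^2_s}{\lambda_1X^1_s}-1\Big)\zeta_sdW_s.
\]
The BDG and Cauchy--Schwarz inequalities and Lemma \ref{lem:state}(i) give $\E\sup_t|D_t|\leq C\varepsilon$.

Let $\tau$ be the first time at which $Y_t+D_t\in\{0,(T-t)\bar\pi\}$. By continuity, $\tau\leq T$. Split $\{\tau<T\}$ into the event $F_-$ where the lower boundary is reached and the event $F_+$ where the upper one is reached. Up to $\tau$, set $(\tilde p,\tilde\xi,\tilde Y):=(p,\xi,Y+D)$. After $\tau$, set it equal to $(-a,0,0)$ on $F_-$ and to $(\bar p,0,(T-t)\bar\pi)$ on $F_+$. This triple satisfies \eqref{eq:PA} for $(\sigma_2,\lambda_2)$, with output $\tilde Q:=\hat q(\tilde p+\tilde\xi)$. By Lemma \ref{lem:state}(ii), it remains to show that
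\begin{equation}\label{eq:close}
\E\int_\tau^T\big(|p_t-\tilde p_t|^2+|Q_t-\tilde Q_t|^2\big)dt\leq C\varepsilon.
\end{equation}

On $F_+$ and after $\tau$,
\[
\bar\pi-g(p,\xi)=\frac{(a+\bar p)^2-P^2}{4c}+c\Big(Q-\frac P{2c}\Big)^2\geq C^{-1}\big(|p-\tilde p|^2+|Q-\tilde Q|^2\big).
\]
Moreover, $\E[\one_{F_+}\int_\tau^T(\bar\pi-g)dt]=\E[\one_{F_+}((T-\tau)\bar\pi-Y_\tau)]=\E[\one_{F_+}D_\tau]\leq C\varepsilon$. This bounds the contribution of $F_+$.

For $F_-$, let $\tau':=\inf\{t:\sigma_1|W_t|\geq1\}\wedge T$, so that $\Pb(\tau'<T)\leq C\varepsilon$. Before $\tau'$, the stock $X^1$ is bounded below. We can thus choose a constant $\beta>0$ with $\beta\zeta^2\geq\xi^2/c$ on $[0,\tau']$. Since $|Q-P/(2c)|\leq|\xi|/(2c)$, we always have $g(p,\xi)\geq(P^2-\xi^2)/(4c)$. By It\^o's formula, the finite variation part of $1-e^{-\beta Y}$ decreases on $[0,\tau']$ at rate at least $\beta e^{-\beta T\bar\pi}(P^2+\xi^2)/(4c)$. As this process is nonnegative,
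\[
\E\Big[\one_{F_-}\int_\tau^{\tau\vee\tau'}(P_t^2+\xi_t^2)dt\Big]\leq C\,\E[\one_{F_-}Y_\tau]\leq C\,\E\sup_t|D_t|\leq C\varepsilon.
\]
On $F_-$ and after $\tau$, we have $|p-\tilde p|=P$ and $|Q-\tilde Q|=Q\leq(P+|\xi|)/(2c)$. The controls are bounded, so the interval after $\tau'$ contributes at most $C\varepsilon$. This proves \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:identical}]
We first show that every equilibrium is symmetric. Let $i\neq j$. By Lemma \ref{lem:Nash}, $q^i-q^j=\vartheta(\xi^i-\xi^j)$ for a process $\vartheta$ with values in $[0,1/(2c)]$. Hence
\[
\pi(p,q^i)-\pi(p,q^j)=\psi\,(\xi^i-\xi^j),\qquad\psi:=\vartheta\big(a+p-c(q^i+q^j)\big)\geq-\frac{q^i+q^j}2.
\]
The process $Q+\psi/n$ is bounded and nonnegative, so Lemma \ref{lem:state}(iv) applies to it. By \eqref{eq:Yi} and \eqref{eq:shadow}, $Y^i-Y^j$ is a bounded local martingale under $\Pb^{Q+\psi/n}$ with terminal value $0$. Thus $Y^i=Y^j$, and so $\xi^i=\xi^j$ and $q^i=q^j$.

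Every equilibrium therefore satisfies \eqref{eq:PA}, with the bounds on $Y$ coming from Lemma \ref{lem:Nash} and $\pi\leq\bar\pi$. Conversely, \eqref{eq:PA} forces $Y_T=0$ and identifies $Y$ as the continuation profit for $q^i:=Q$. This profile is an equilibrium by Lemma \ref{lem:Nash}. Hence $V_n(\sigma)=\mathcal V(\sigma,n\sigma)$. Now apply Lemma \ref{lem:transfer} in both directions.
\end{proof}

\subsection{Heterogeneous Regions under a Binding Cap}

We return to general $\mathcal O$ and consider a cap that falls at least as fast as natural absorption.
\begin{itemize}
\item[$({\bf A_2})$] $x_0=Z_0$ and $Z'\leq-\delta Z$ on $[0,T]$.
\end{itemize}
Then $X^{0,Q}=Z$ for every $Q$, and
\begin{equation}\label{eq:J0}
J^0(p,Q)=V^{\FB}(0)+\E\int\big(\cP p_t^2/Z_t^2+\mu\cA Q_t\big)dt.
\end{equation}
For $\lambda>0$, let $q^\theta$ be given by \eqref{eq:BSDE} with $\ell_t=\mu/(\lambda Z_t)$. For a probability $\nu$ on $\mathcal O$, define
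\begin{equation}\label{eq:W}
\mathcal W(\lambda,\nu):=V^{\FB}(0)+\inf_{\text{bases},\,p}\Big\{\cP\|p/Z\|_2^2+\mu\cA\int_{\mathcal O}\|q^\theta\|_1\,\nu(d\theta)\Big\}.
\end{equation}
In this problem one contract serves all types, and each type solves its own scalar equation. Let $\mathcal W(\infty,\nu)$ be the same expression with $q^\theta=\hat q_\theta(p)$. It is the noiseless mean field value. Finally, put
\[
p^*_t:=-\frac{\mu\cA Z_t^2}{2\cP}\,\nu\Big(\frac1{2c}\Big),\qquad m_t:=\mu^2\cA\,\nu\Big(\frac{a+p_t^*}{4c^2}\Big),\qquad L_t:=\int_0^t\frac{dB_s}{Z_s}.
\]

\begin{theorem}\label{thm:binding}
Assume $({\bf A_2})$. If $n\sigma,\lambda_0\in[1/\Lambda,\Lambda]$, then
\begin{equation}\label{eq:rate}
|V_n(\sigma)-\mathcal W(\lambda_0,\nu)|\leq C_\Lambda\big(\sigma+|n\sigma-\lambda_0|+d_1(\nu^{(n)},\nu)\big).
\end{equation}
If $({\bf A_1})$ also holds, then as $\lambda\to\infty$,
\begin{equation}\label{eq:expansion}
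\mathcal W(\lambda,\nu)=\mathcal W(\infty,\nu)-\frac1{4\cP\lambda^2}\int_0^Tm_t^2Z_t^2\int_0^t\frac{ds}{Z_s^2}\,dt+O(\lambda^{-5/2}).
\end{equation}
The price $p^*_t-m_tZ_t^2L_t/(2\cP\lambda)$, with its second term truncated at a small constant, attains this expansion.
\end{theorem}
\begin{proof}
Put $\varepsilon:=\sigma+|n\sigma-\lambda_0|$ and $\ell:=\mu/(\lambda_0Z)$. The function $\hat q_\theta$ is Lipschitz and is constant on each side of a bounded interval. Differentiating in $\log s$ therefore gives
\begin{equation}\label{eq:log}
|\hat q_\theta(p+s\xi)-\hat q_\theta(p+\xi)|+|g_\theta(p,s\xi)-g_\theta(p,\xi)|\leq C|\log s|,\qquad s>0,\ p\in I,\ \xi\in\R.
\end{equation}
In any equilibrium, $Y^i$ solves \eqref{eq:BSDE} with $B=W$ and with $\ell$ multiplied by $s:=\lambda_0Z/(n\sigma X)$. Lemma \ref{lem:state}(i) gives $\|\log s\|_2\leq C_\Lambda\varepsilon$. By \eqref{eq:stability} and \eqref{eq:log}, $\|q^i-q^{\theta_i}\|_2\leq C_\Lambda\varepsilon$. Lemma \ref{lem:state}(ii) and \eqref{eq:J0} then give $V_n(\sigma)\geq\mathcal W(\lambda_0,\nu^{(n)})-C_\Lambda\varepsilon$.

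Conversely, take any price in \eqref{eq:W} and apply Proposition \ref{prop:decouple} with the function $\mu/((1+\sigma)n\sigma Z)$. The same estimates give $V_n(\sigma)\leq\mathcal W(\lambda_0,\nu^{(n)})+C_\Lambda\varepsilon$. By \eqref{eq:stability}, the map $\theta\mapsto\|q^\theta\|_1$ is $C_\Lambda$-Lipschitz, uniformly in $p$. This proves \eqref{eq:rate}.

Now assume $({\bf A_1})$ and let $\lambda\geq1$. Then $-\underline a<-p_*\leq p^*\leq-C^{-1}$. On $I$ we have $\hat q_\theta(p)\geq(a+p)/(2c)$, with equality at $p^*$. Hence $p^*$ is optimal for $\mathcal W(\infty,\nu)$. For any price, put $\Delta:=p-p^*$, $d:=\|\Delta\|_2$ and $\xi^\theta:=\mu\zeta^\theta/(\lambda Z)$. Comparing with the deterministic solution for $p^*$ in \eqref{eq:stability} gives $\|\xi^\theta\|_2\leq Cd/\lambda$.

Write $q^\theta=(a+p+\xi^\theta)/(2c)+r^\theta$. Capacity binds only if $\xi^\theta$ exceeds a positive constant, so $r^\theta\geq-C|\xi^\theta|^2$. Similarly, $|r^\theta|\leq C|\xi^\theta|^2$ if $|\Delta|\leq(\underline a-p_*)/2$. The cost of $p$ in \eqref{eq:W} exceeds $\mathcal W(\infty,\nu)$ by
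\begin{equation}\label{eq:excess}
\cP\|\Delta/Z\|_2^2+\mu\cA\int_{\mathcal O}\E\int\Big(\frac{\xi_t^\theta}{2c}+r_t^\theta\Big)dt\,\nu(d\theta).
\end{equation}
This is zero for $\Delta=0$ and is always at least $C^{-1}d^2-Cd/\lambda$. We may therefore restrict to $d\leq C/\lambda$.

Integrate \eqref{eq:BSDE} over $[0,T]$, multiply by $L_T$ and take expectations. This gives
\[
\E\int\xi^\theta_tdt=\frac\mu\lambda\,\E\int L_t\,g_\theta(p_t,\xi^\theta_t)dt.
\]
By \eqref{eq:g} and boundedness,
\[
\Big|g_\theta(p,\xi^\theta)-\frac{(a+p^*)^2}{4c}-\frac{a+p^*}{2c}\Delta\Big|\leq C\big(1\wedge(\Delta^2+|\xi^\theta|^2)\big).
\]
The right side has $L^{4/3}$ norm at most $Cd^{3/2}$, while $\|L\|_4\leq C$ and $\E L_t=0$. Thus \eqref{eq:excess} is at least
\[
\E\int\Big(\cP\frac{\Delta_t^2}{Z_t^2}+\frac{m_tL_t}{\lambda}\Delta_t\Big)dt+O(\lambda^{-5/2}),
\]
with equality if $|\Delta|\leq(\underline a-p_*)/2$. Pointwise minimization gives $\Delta=-mZ^2L/(2\cP\lambda)$ and the lower bound in \eqref{eq:expansion}. Truncate this minimizer at a small constant, so that $p\in I$ and the equality case applies. Since $L$ is Gaussian, truncation changes the expectation by an exponentially small amount. This gives the upper bound.
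\end{proof}

The leading correction thus lowers the price in proportion to accumulated unexpected emissions. Under a binding cap the stock does not record these emissions, which appear in the abatement instead.

\section{Abatement below the Cap}\label{sec:free}

By \eqref{eq:shadow}, the quantity that hides a single region is $n\sigma X$. A leader who can lower the stock at will can therefore make the regions visible at any fixed $\sigma$.

Let her choose in \eqref{eq:X} any adapted, nondecreasing, right-continuous $A$, with $A_{0-}=0$ and $X_{0-}=x_0$. We require that $X\leq Z$, and that $X\geq\eta_0$ holds $dA$-a.e.\ for some constant $\eta_0>0$ of her choice. Restarting \eqref{eq:X} at the last visit to $[\eta_0,\infty)$ shows that
\begin{equation}\label{eq:floor}
X_t\geq(x_0\wedge\eta_0)\min_{s\leq t}K_{s,t}>0.
\end{equation}
The proofs of Lemma \ref{lem:state}(iv) and Lemma \ref{lem:Nash} therefore apply unchanged, and so does Definition \ref{def:NE}. Let $\widetilde V_n(\sigma)$ and $\widetilde V_n^{\MF}(\sigma)$ be the exact and mean field values with this additional control. Put
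\[
\gamma:=\min_{p\in I}\Big\{\frac{\cP p^2}{\bar Z^2}+\mu\cA\frac{(\underline a+p)^+}{2\bar c}\Big\}-\delta\cA\bar Z.
\]
\begin{itemize}
\item[$({\bf A_3})$] $\Gamma:=\gamma T-(\cA-\cE)^+\bar Z>0$.
\end{itemize}

\begin{theorem}\label{thm:free}
Assume $({\bf A_3})$. For all $n\geq1$, $\sigma\in(0,1]$ and all types,
\[
\cA x_0-\frac{C}{\sqrt{n\sigma}}\leq\widetilde V_n(\sigma)\leq\cA x_0,\qquad\widetilde V_n^{\MF}(\sigma)\geq\cA x_0+\Gamma.
\]
In particular, for fixed $\sigma$ the exact values converge to $\cA x_0$ and stay at least $\Gamma$ below the mean field values.
\end{theorem}
\begin{proof}
For the upper bound, let $0<\eta\leq x_0\wedge\min Z$. Abate to $\eta$ at time $0$ and then reflect at the constant level $\eta$. What follows is the game of Section \ref{sec:model} with initial stock and cap equal to $\eta$. Apply Proposition \ref{prop:decouple} to the rule \eqref{eq:trigger}, with $\ell:=\mu/(2\lambda\eta)$. By \eqref{eq:small}, $\|Q\|_1\leq C\lambda\eta(R+1)$. Also $\E[A_T-A_0+X_T]\leq\eta+\mu\|Q\|_1$. Using \eqref{eq:floor} for the price cost, we obtain
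\[
\widetilde V_n(\sigma)\leq\cA x_0+C\eta+C\lambda\eta(R+1)+C\eta^{-2}e^{-R^2/(4T)},
\]
with $C$ independent of $\eta$. Take $R:=\eta^{-1/2}$ and let $\eta\to0$.

For the lower bounds, let $\eta\geq0$ and $\tau:=\inf\{t\leq T:X_t\leq\eta\}$, with $\inf\varnothing=\infty$. From \eqref{eq:X},
\[
\E A_{\tau\wedge T}=x_0-\E X_{\tau\wedge T}+\E\int_0^{\tau\wedge T}(\mu Q_t-\delta X_t)dt.
\]
Discard all costs after $\tau$. Since $\gamma>0$, and $X_\tau\leq\eta$ on $\{\tau\leq T\}$, the cost of any $(p,Q,A)$ is at least
\[
\cA x_0+\Gamma\,\Pb(\tau>T)-\cA\eta-\mu\cA\E\int_0^{\tau\wedge T}|Q_t-\hat Q_n(p_t)|dt.
\]
For price takers the last term vanishes, and $\eta=0$ gives $\tau=\infty$ by \eqref{eq:floor}. This proves the bound on $\widetilde V_n^{\MF}$. In an equilibrium, the last term is at most $C/(\lambda\eta)$ in absolute value, by Lemma \ref{lem:Nash} and $\|\zeta^i\|_2\leq C$. Take $\eta:=\lambda^{-1/2}$.
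\end{proof}

The simulations in \cite{BLWZ} use $\mu=1$, $\delta=0.1$, $a=10$, $c=2$, $\cP=1$, $\cA=0.5$, $\cE=0.4$, $x_0=3$ and $\bar Z\leq5.5$. For these values $p_*<1.9$ and $\gamma>0.85$. So $({\bf A_1})$ holds, and $({\bf A_3})$ holds for $T\geq0.65$. For such horizons, with abatement below the cap allowed, the exact value tends to $1.5$, while the mean field value is at least $0.95+0.85\,T$.

\appendix
\section{Proof of Lemma \ref{lem:state}}

Let $W^*_t:=\sup_{r\leq t}|W_r|$. For $s\leq t$,
\[
e^{-(\delta+1/2)T-2\sigma W_t^*}\leq K_{s,t}\leq e^{2W_T^*},\qquad|K_{s,t}-e^{-\delta(t-s)}|\leq C\sigma(1+W_T^*)e^{2W_T^*}.
\]
Formula \eqref{eq:explicit} now gives (i). Its lower bound uses only $Q\geq0$. The formula also gives $\sup_t|X_t^{\sigma,Q}-X_t^{\sigma,Q'}|\leq\mu e^{2W_T^*}\int|Q-Q'|dt$. Taking expectations in \eqref{eq:X},
\begin{equation}\label{eq:balance}
\E[A_T+X_T]=x_0+\E\int(\mu Q_t-\delta X_t)dt.
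\end{equation}
This eliminates $A$ from $J^\sigma$. All moments of $\sup_t1/X_t$ are bounded, so (ii) follows from H\"older's inequality.

For (iii), let $(X',A')$ correspond to $Q'$. Put $f(t):=\E[Q_t-Q'_t]$, $x(t):=\E[X_t-X'_t]$ and $y:=\E[A_T-A'_T]$. By \eqref{eq:explicit} and $\E[K_{r,t}|\F_r]=e^{-\delta(t-r)}$,
\[
0\leq x(t)\leq\mu\int_0^te^{-\delta(t-r)}f(r)dr.
\]
By \eqref{eq:balance}, $y+x(T)=\mu\int f\,dt-\delta\int x\,dt$. This lies between $\mu\int e^{-\delta(T-r)}f(r)dr$ and $\mu\int f\,dt$. In particular $y\geq0$, and (iii) follows from $G^\sigma(Q)-G^\sigma(Q')=\cA y+\cE x(T)$.

For (iv), let $\mathcal E$ be the stochastic exponential and $\tau_k:=\inf\{t:X_t\leq1/k\}\wedge T$. The stopped exponential has a bounded integrand and so defines a probability $\Pb_k$. Under $\Pb_k$, the stock solves \eqref{eq:X} with a nonnegative output. By (i), $\E[\mathcal E_{\tau_k}\one_{\{\tau_k<T\}}]=\Pb_k(\tau_k<T)\leq C/k$. Hence $\E\mathcal E_T\geq1-C/k$ for every $k$, and the positive local martingale $\mathcal E$ is a martingale. Girsanov's theorem completes the proof. \qed

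\end{document}
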